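# Vanishing Proximal Terms in Generalized Proximal Point and Splitting Methods

Claude

*Autonomous unpublished manuscript*

Many splitting algorithms are proximal point iterations for a singular positive semidefinite matrix $P=S^tS$. An extra proximal term $E_k$ makes their subproblems well posed, and we ask whether it can be driven to zero without losing convergence. We work in finite dimension and without relaxation. Consider any nonzero singular $P$ and any deterministic rule which chooses $E_k$ from past iterates and objective values and makes it vanish on solvable problems. We construct a coercive convex function on which the iterates $w^k$ do not converge. If $P$ has rank at least two, we construct a convex function with minimizers on which even $Sw^k$ does not converge. For nonincreasing $E_k\to0$ and solvable monotone inclusions, we characterize when $Sw^k$ always converges to a point in the closure of the image of the solution set. For such terms, the multipliers of the generalized splitting scheme of Oré-Albornoz, Mahey and Ocaña-Anaya converge whenever a saddle point exists. Finally, a slowly vanishing term with a fixed center restores full convergence.

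*Keywords:* Proximal point method, splitting methods, variable metric, counterexamples.

*2020 Mathematics Subject Classification:* 90C25, 47H05, 65K05.

## 1. Introduction

Let $T:\mathbb R^r\rightrightarrows\mathbb R^r$ be maximal monotone and consider the problem

$$\text{Find } w\in\mathbb R^r \text{ such that } 0\in T(w), \tag{V}$$

whose solution set $\operatorname{sol}(V)$ is assumed nonempty. Let $P\neq0$ be symmetric positive semidefinite of rank $q$, and write $P=S^tS$ with $S$ of order $q\times r$.

Oré-Albornoz, Mahey and Ocaña-Anaya [12] studied the generalized resolvent $J_P^T=(T+P)^{-1}P$. They showed that its iteration acts on $Sw$ through the co-coercive map $S(T+P)^{-1}S^t$. From it they derived a Generalized Splitting Scheme (GSS), which contains the Alternating Direction Method of Multipliers (ADMM) and its proximal versions. A Hilbert space theory of such iterations is given by Bredies, Chenchene, Lorenz and Naldi [3].

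When $P$ is singular, $J_P^T$ may have empty or multiple values [3, 4, 15]. In [12] this is excluded by requiring positive definite quadratic terms in the subproblems, which can always be achieved by adding a proximal term. Since that term is only an auxiliary device, it is natural to let it tend to zero. We thus consider the iteration

$$w^k\in J^T_{P+E_k}(w^{k-1}),\qquad k\ge1, \tag{1}$$

where the $E_k$ are symmetric positive semidefinite. With $E_k=\varepsilon I$ and any fixed $\varepsilon>0$, the sequence converges to a solution. *Can one let $E_k\to0$, perhaps slowly or adaptively, and keep this guarantee?*

The variable metric results known to us stop short of this question. Parente, Lotito and Solodov [13] and Combettes and Vũ [5] use uniformly positive definite metrics. Banert, Boţ and Csetnek [1] allow nonincreasing semidefinite terms in ADMM, and prove convergence of the iterates under uniform positivity conditions. Gonçalves, Marques Alves and Melo [7] bound residuals. The closest work is by Lorenz, Marquardt and Naldi [9]. They prove convergence for varying semidefinite matrices, under hypotheses which bound the norm of the new error by the seminorm of the previous one, uniformly in $k$.

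We show that the answer is negative for every nonzero singular $P$, already in convex minimization. No slow decay helps, and no deterministic use of past iterates, residuals and objective values helps.

The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [10], together with the usual interpolation of a convex function by minorants. Convex functions with oscillating valleys were used against other methods by Gilbert, Gonzaga and Karas [6] and by Bolte and Pauwels [2]. Our additional device is to flatten the function each time the rule proposes a large $E_k$. The rule must then either keep its proximal terms or accept a prescribed displacement.

In Section 2 we determine what survives when $E_k$ is nonincreasing. Section 3 contains the two divergence theorems, which are the main results. In Section 4 we apply both sections to GSS. Section 5 shows that fixing the center of the extra term removes the difficulty.

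Throughout, $\|w\|_R^2=\langle w,Rw\rangle$, and

$$d^k=w^{k-1}-w^k,\qquad v^k=(P+E_k)d^k,\qquad \|\cdot\|_k=\|\cdot\|_{P+E_k}.$$

Thus (1) means that $v^k\in T(w^k)$.

## 2. Nonincreasing proximal terms

We write $E_k\downarrow0$ when $E_k\to0$ and each $E_k-E_{k+1}$ is positive semidefinite.

**Definition 2.1.** Let $Z$ be the set of $s\in\mathbb R^q$ for which there are $(u_n,v_n)\in\operatorname{gr}(T)$ with

$$Su_n\to s,\qquad v_n\to0,\qquad \langle v_n,u_n\rangle\to0 .$$

Clearly $Z$ contains $\operatorname{cl}S(\operatorname{sol}(V))$. The next proposition adapts the standard Fejér and Opial arguments [5, 11].

**Proposition 2.2.** *Let $\{w^k\}$ satisfy (1) with $E_k\downarrow0$. Then $\|w^k\|_k$ is bounded, and $\|d^k\|_k$, $v^k$ and $\langle v^k,w^k\rangle$ tend to zero. In particular, $\{Sw^k\}$ is bounded and its cluster points belong to $Z$. Moreover, $\langle Pw^k,w^*-w^{**}\rangle$ converges for all $w^*,w^{**}\in\operatorname{sol}(V)$.*

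**Proof.** Since $\langle v^k,w^k-w^*\rangle\ge0$, we have for $k\ge2$

$$\|w^k-w^*\|_k^2+\|d^k\|_k^2\le\|w^{k-1}-w^*\|_k^2\le\|w^{k-1}-w^*\|_{k-1}^2 .$$

So $\|w^k-w^*\|_k$ converges, $\|w^k\|_k$ is bounded and $\|d^k\|_k\to0$. We also have $\|v^k\|\le\|P+E_1\|^{1/2}\|d^k\|_k$ and $|\langle v^k,w^k\rangle|\le\|d^k\|_k\|w^k\|_k$.

Subtracting the squared distances to $w^*$ and $w^{**}$ shows that $\langle(P+E_k)w^k,w^*-w^{**}\rangle$ converges. The contribution of $E_k$ is bounded in modulus by $\|w^k\|_k\|w^*-w^{**}\|_{E_k}$, which tends to zero. □

**Theorem 2.3.** *The following properties are equivalent.*

(a) *For every sequence satisfying (1) with $E_k\downarrow0$, the sequence $\{Sw^k\}$ converges to a point of $\operatorname{cl}S(\operatorname{sol}(V))$.*

(b) $Z=\operatorname{cl}S(\operatorname{sol}(V))$.

**Proof.** Assume (b), and let $s,s'$ be cluster points of $\{Sw^k\}$. By Proposition 2.2, $s-s'$ is orthogonal to every difference of two points of $\operatorname{cl}S(\operatorname{sol}(V))$. It is itself such a difference, so $s=s'$.

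Assume (a). Take $s\in Z$, with $(u_n,v_n)$ as in Definition 2.1. For a given $w$, put

$$\eta_n=\|v_n\|+|\langle v_n,u_n-w\rangle|+\frac1n,\qquad E=\frac{v_nv_n^t}{\eta_n}+\frac{\eta_n}{1+\|u_n-w\|^2}\,I .$$

Then $\eta_n\to0$, $\|E\|\le2\eta_n$ and $\|u_n-w\|_E^2\le2\eta_n$. Also $|\langle v_n,d\rangle|\le\sqrt{\eta_n}\|d\|_E$ for all $d$. For $w^+=J^T_{P+E}(w)$, monotonicity between $w^+$ and $u_n$ gives

$$\|w^+-u_n\|_{P+E}\le\|w-u_n\|_{P+E}+\sqrt{\eta_n}\le\|S(w-u_n)\|+3\sqrt{\eta_n}.$$

Hence, for every $w$ and $\delta>0$, there is a positive definite $E$ with

$$\|E\|\le\delta,\qquad \|SJ^T_{P+E}(w)-s\|\le\|Sw-s\|+\delta .$$

Start from $Sw^0=s$. At step $k$, apply this fact with a tolerance smaller than $2^{-k}\delta$ and, if $k\geq2$, than the least eigenvalue of $E_{k-1}$. Then $E_k\downarrow0$ and $\|Sw^k-s\|\le\delta$ for all $k$. Since $\delta$ is arbitrary, (a) gives $s\in\operatorname{cl}S(\operatorname{sol}(V))$. □

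**Corollary 2.4.** *Let $\{w^k\}$ satisfy (1) with $E_k\downarrow0$. If $J_P^T$ has full domain, then $Sw^k\to Sw^*$ for some $w^*\in\operatorname{sol}(V)$. If $J_P^T$ is also single valued, then $w^k\to w^*$.*

**Proof.** Let $s\in Z$ and $w^*\in(T+P)^{-1}S^ts$. Then $S^t(s-Sw^*)\in T(w^*)$, and

$$0\le\langle v_n-S^t(s-Sw^*),u_n-w^*\rangle\longrightarrow-\|s-Sw^*\|^2 .$$

Thus $s=Sw^*$ and $0\in T(w^*)$. So $Z=S(\operatorname{sol}(V))$, this set is closed, and Theorem 2.3 applies.

Next, $w^k\in(T+P)^{-1}(Pw^k+v^k)$ and $Pw^k+v^k\to Pw^*$. A maximal monotone operator has closed graph and is locally bounded at each point where its value is nonempty and bounded [14, 12.37 and 12.38]. Applying this to $(T+P)^{-1}$ at $Pw^*$ proves the second assertion. □

**Remark 2.5.** For each fixed $T$ and $w^0$, some schedule $E_k\downarrow0$ gives convergence of $w^k$. Let $\kappa_j$ be the condition number of $P+2^{-j}I$. In the $j$-th block of steps, use $E_k=2^{-j}I$ until the iterate is within $2^{-j}\kappa_{j+1}^{-1/2}$ of a solution $w_j^*$. The next block then stays within $2^{-j}$ of $w_j^*$, so $\{w^*_j\}$ is Cauchy and $\{w^k\}$ has the same limit. This schedule uses the distance to the solution set. We show next that the information produced by the iteration cannot replace it. □

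## 3. Divergence under every vanishing rule

In this section $1\le q<r$ and $T=\partial f$, with $f:\mathbb R^r\to\mathbb R$ convex.

**Definition 3.1.** A *rule* is any map assigning to each finite list $(w^0,F_0,\dots,w^{k-1},F_{k-1})$ of points and real numbers a symmetric positive semidefinite matrix $E_k$, with $P+E_k$ positive definite. Its *run* on $f$ from $w^0$ is the sequence (1) obtained with $F_j=f(w^j)$.

The rule is *vanishing* if $E_k\to0$ in every run in which $f$ is Lipschitz and has a minimizer, $v^k\to0$, and $f(w^k)\to\min f$.

The earlier matrices and residuals are functions of the list, so the rule may use them. No continuity or monotonicity is required. Examples are $E_k=\varepsilon_kI$, for any positive sequence $\varepsilon_k\to0$, and $E_k=(\|v^{k-1}\|+1/k)I$ for $k\ge2$.

**Theorem 3.2.** *For every vanishing rule there are a coercive Lipschitz convex function $f$ and a starting point such that $E_k\to0$ and $\{w^k\}$ is bounded but does not converge.*

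**Theorem 3.3.** *Let $\mathcal C$ be a nonempty compact connected subset of the unit sphere of $\mathbb R^q$. For every vanishing rule there are a Lipschitz convex function $f$ and a starting point such that:*

- *$f$ has minimizers, and all of them satisfy $Sw=0$;*
- *$E_k\to0$, $v^k\to0$ and $f(w^k)\to\min f$;*
- *the set of cluster points of $\{Sw^k\}$ is exactly $\mathcal C$.*

*In particular, if $q\ge2$, then $\{Sw^k\}$ can fail to converge.*

An invertible linear change of variables transforms vanishing rules into vanishing rules. We may therefore assume

$$w=(x,y)\in\mathbb R^q\times\mathbb R^{r-q},\qquad Sw=x,\qquad Pw=(x,0).$$

We construct the points $w^k$ and the numbers $F_k$ first, always with the matrices prescribed by the rule. If a convex function $f$ satisfies

$$f(w^k)=F_k\quad(k\ge0),\qquad v^k\in\partial f(w^k)\quad(k\ge1), \tag{2}$$

then, by induction, the constructed sequence is the run on $f$.

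### 3.1. One stage of the construction

Suppose the list is known up to index $K$. Choose a convex function $\varphi$ with Lipschitz constant $\Lambda$, and a number $\mu\in(0,1]$.

Call a step $k>K$ *large* if $\|E_k\|>\mu$, and let $n_k$ be the number of large steps among $K+1,\dots,k$. Once the rule has supplied $E_k$, define

$$\lambda_k=\mu2^{-n_k},\qquad w^k=J^{\lambda_k\partial\varphi}_{P+E_k}(w^{k-1}),\qquad F_k=F_{k-1}-\lambda_k\Delta_k,$$

where $\Delta_k=\varphi(w^{k-1})-\varphi(w^k)$. Put

$$t_k=\sum_{j=K+1}^k\lambda_j,\qquad D_k=\varphi(w^K)-\varphi(w^k).$$

The *stage* ends at the first $k$ with $t_k\ge1$, if there is one. Thus $t_k\le1+\mu\le2$ throughout.

We can write $v^k=\lambda_k(a^k,b^k)$ with $(a^k,b^k)\in\partial\varphi(w^k)$. Consequently

$$E_kd^k=\big(\lambda_ka^k-(x^{k-1}-x^k),\ \lambda_kb^k\big), \tag{3}$$

and the subgradient inequality gives

$$\|x^{k-1}-x^k\|^2+\|d^k\|^2_{E_k}=\langle v^k,d^k\rangle\le\lambda_k\Delta_k. \tag{4}$$

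In particular $\Delta_k\ge0$, with strict inequality if $v^k\ne0$.

**Proposition 3.4.** *Every stage has the following properties.*

(a) *The function $\varphi_k=F_k+\lambda_k(\varphi-\varphi(w^k))$ satisfies $v^k\in\partial\varphi_k(w^k)$, and $\varphi_k(w^j)\le F_j$ for $j=K$ and all steps $j$ of the stage. This remains true across consecutive stages with the same $\varphi$, provided $\{\lambda_k\}$ stays nonincreasing.*

(b) *For every step $k$ of the stage,*

$$\|x^k-x^K\|\le\sqrt{2D_k},\qquad \sum_{j=K+1}^k\|E_jd^j\|\le\mu\Lambda+3\sqrt{\mu D_k}.$$

(c) *If the stage does not end, then $v^k\to0$ and $E_k\not\to0$.*

**Proof.** (a) The inclusion holds by construction. The difference $F_j-\varphi_k(w^j)$ equals

$$\sum_{i=k+1}^j(\lambda_k-\lambda_i)\Delta_i\quad\text{if } j\ge k,\qquad \sum_{i=j+1}^k(\lambda_i-\lambda_k)\Delta_i\quad\text{if } j<k.$$

Both sums are nonnegative.

(b) The first bound follows from (4) and the Cauchy–Schwarz inequality. At a step which is not large, (4) gives $\|E_jd^j\|\le\sqrt{\mu\lambda_j\Delta_j}$. These steps contribute at most $\sqrt{2\mu D_k}$.

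At a large step,

$$\|E_jd^j\|\le\|v^j\|+\|Pd^j\|\le\Lambda\lambda_j+\sqrt{\lambda_j\Delta_j}.$$

The sum of the $\lambda_j$ over the large steps is at most $\mu$. These steps therefore contribute at most $\mu\Lambda+\sqrt{\mu D_k}$.

(c) With finitely many large steps, $\lambda_k$ would be eventually constant and the stage would end. So there are infinitely many, and $\|v^k\|\le\Lambda\lambda_k\to0$. □

Below, $o(1)$ denotes a quantity tending to zero as $\mu\to0$, with $\varphi$ and the list up to $K$ fixed. It is uniform over the steps of the stage and over the matrices supplied by the rule.

### 3.2. Proof of Theorem 3.2

**The function.** Let $\kappa=1/100$. For $|\zeta|\le2$, define

$$\theta(\xi,\zeta)=\xi^2\big(1+\kappa(\zeta-\sin\log|\xi|)^2\big),\qquad \theta(0,\zeta)=0 .$$

This function is $C^1$, and for $\xi\ne0$ we have

$$\theta_{\xi\xi}\ge2-24\kappa,\qquad |\theta_{\xi\zeta}|\le14\kappa|\xi|,\qquad \theta_{\zeta\zeta}=2\kappa\xi^2 .$$

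Its Hessian is positive definite off $\xi=0$, so $\theta$ is convex.

On the cube $[-2,2]^r$, consider $\theta(x_1,y_1)+\sum_{i\ge2}x_i^2+\sum_{i\ge2}y_i^2$. Extend it by infimal convolution with $\Lambda\|\cdot\|$, where $\Lambda$ is a Lipschitz constant on the cube. The extension $\varphi$ is convex, nonnegative, Lipschitz and coercive.

For $\|x\|<2$ we have $\min_y\varphi(x,y)=\|x\|^2$. If also $x_1\ne0$, the minimizer is unique and has $y_1=\sin\log|x_1|$. Indeed, these assertions hold locally inside the cube, hence globally by convexity. The set $\Omega=\{\varphi\le1\}$ is compact, and convexity of the marginal function gives $\|x\|\le1$ on it.

It follows that the continuous function

$$\Theta=\|a-2x\|+|x_1|\,\big|y_1-\sin\log|x_1|\big|$$

vanishes when $(x,y)\in\Omega$ and $(a,0)\in\partial\varphi(x,y)$. Here the last term is zero for $x_1=0$. The graph of $\partial\varphi$ over $\Omega$ is compact. So for each $\eta>0$ there is $C_\eta$ such that

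$$\Theta\le\eta+C_\eta\|b\|\qquad\text{for }(x,y)\in\Omega,\ (a,b)\in\partial\varphi(x,y). \tag{5}$$

**The stages end.** Start from $x^0=(1,0,\dots,0)$, $y^0=0$ and $F_0=0$. Use this $\varphi$ in every stage. In stage $i$, take $\mu\le2^{-i}$ and no larger than the last $\lambda_k$ already used. All iterates stay in $\Omega$, and $F_k\geq-1$.

The construction produces an infinite sequence, whether or not all stages end. Let $F_\infty=\lim F_k$ and

$$f=\max\Big\{F_\infty,\ \sup_{k\ge1}\varphi_k\Big\}.$$

By Proposition 3.4(a) and the equality $\varphi_1(w^0)=F_0$, this function satisfies (2). It is convex, Lipschitz and coercive, and $\min f=F_\infty$. A stage which does not end would therefore contradict Definition 3.1, by Proposition 3.4(c). So all stages end. Then $v^k\to0$, and hence $E_k\to0$.

**Each stage oscillates.** Consider a stage with $x_1^K>0$. Since $D_k\le1$, Proposition 3.4(b), (3) and (5) give $\sum\lambda_k\Theta_k=o(1)$, where $\Theta_k$ is the value of $\Theta$ at step $k$. Using (3) again,

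$$\sum_k\|x^{k-1}-(1+2\lambda_k)x^k\|=o(1),\qquad\text{so that}\qquad x^k=e^{-2t_k}x^K+o(1).$$

For small $\mu$, the coordinate $x_1^k$ thus stays above $e^{-5}x_1^K$. Therefore

$$\sum_k\lambda_k\big|y_1^k-\sin(\log x_1^K-2t_k)\big|=o(1). \tag{6}$$

On any interval of length $2$, the oscillation of the sine is at least $1-\cos1>0.45$. So $[0,1]$ contains two intervals of positive length on which the values of $\sin(\log x_1^K-2t)$ differ by at least $0.4$. The points $t_k$ have mesh at most $\mu$. By (6), for small $\mu$ the stage contains two indices $k,l$ with $|y_1^k-y_1^l|\ge1/3$.

We choose $\mu$ this small in every stage. Then $\{w^k\}$ does not converge. □

### 3.3. Proof of Theorem 3.3

**The route.** There are unit vectors $c_i$, $i\ge0$, whose cluster set is $\mathcal C$ and which satisfy

$$\|c_i-c_{i-1}\|\le1,\qquad \sum_i\|c_i-c_{i-1}\|^2<\infty .$$

To obtain them, concatenate finite chains in $\mathcal C$, the $n$-th being $1/n$-dense with links shorter than $1/n$. Such chains exist by compactness and connectedness. Then subdivide the $j$-th link along its great circle so finely that it contributes at most $2^{-j}$ to the sum.

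Put $p_i=r_ic_i$, where $r_i=(1-2^{-i})\langle c_{i-1},c_i\rangle r_{i-1}$. The infinite product is positive, so we can choose $r_0$ such that $r_i\to1$. Then $\{p_i\}$ has cluster set $\mathcal C$, and

$$p_{i-1}-p_i\to0,\qquad \langle p_{i-1}-p_i,p_i\rangle>0 . \tag{7}$$

**The invariant.** Start from $w^0=(p_0,0)$ and $F_0=0$. Define

$$\ell_0(w)=\langle p_0,x-p_0\rangle-y_1,\qquad \ell_k(w)=F_k+\langle v^k,w-w^k\rangle\quad(k\ge1).$$

At the index $K$ where stage $i$ begins, we require the following, for all $j,k\le K$:

- **(H1)** $F_0>\dots>F_K$, $\ \ell_k(w^j)\le F_j$ and $\ell_k(0)<F_K$.
- **(H2)** $\ell_k$ depends only on $(x,y_1)$ and is strictly decreasing in $y_1$.
- **(H3)** The vector $e=x^K-p_i$ satisfies $\beta:=\langle e,p_i\rangle>0$.

These conditions hold for $i=1$ and $K=0$.

Let $\omega(t)=\log(1+\exp(-t))$ and $c=\langle e,x^K\rangle+\frac\beta2\omega(y_1^K)$. In stage $i$ we use

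$$\varphi(w)=\max\Big\{\langle e,x\rangle+\tfrac\beta2\,\omega(y_1),\ \ c+N\max_{k\le K}\big(\ell_k(w)-F_K\big)\Big\}.$$

By (H1), we can fix $N>0$ so large that the second term is negative at $0$. Then $\varphi(w^K)=c$ and $\varphi(0)<\beta/2$.

Every subgradient $(a,b)$ of $\varphi$ has $b_1<0$, and the other components of $b$ are zero. The convex function $\psi=\varphi-\langle e,x\rangle$ satisfies

$$\psi(w)\ge\tfrac\beta2\,\omega(y_1)>0, \tag{8}$$

with equality in the first inequality at $w^K$. By (H2), $\psi\to0$ as $y_1\to+\infty$, uniformly for bounded $x$.

**Motion during the stage.** Proposition 3.4(b) gives

$$D_k\le\psi(w^K)+\|e\|\sqrt{2D_k}.$$

So $D_k$ is bounded independently of $\mu$. Together with $\varphi(w^k)\le c$, this yields an $R$ independent of $\mu$ such that $\|x^k\|\le R$ and $y_1^k\ge-R$.

Given $\eta>0$, choose $Y\ge0$ such that $\psi\le\eta$ when $y_1=Y$ and $\|x\|\le R+1$. Apply the subgradient inequality for $\psi$ at $w^k$ to the points with $y_1=Y$ and $\|x-x^k\|\le1$. Since $b_1^k<0$, we get

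$$\psi(w^k)+\|a^k-e\|\le\eta+(Y+R)\|b^k\| .$$

Multiply by $\lambda_k$ and sum. By (3) and Proposition 3.4(b), and because $\eta$ is arbitrary,

$$\sum_k\lambda_k\psi(w^k)=o(1),\qquad x^k=x^K-t_ke+o(1). \tag{9}$$

We also need to control $y_1$. For $K\le j\le k$, the inequality $\varphi(w^k)\le\varphi(w^j)$ and (9) give

$$\psi(w^k)\le\psi(w^j)+(t_k-t_j)\|e\|^2+o(1).$$

Fix $\delta\in(0,1)$. If $t_k\le\delta$, take $j=K$. Otherwise the steps $j\le k$ with $t_j>t_k-\delta$ have total weight $\sum\lambda_j\ge\delta$, so one of them has $\psi(w^j)=o(1)$ by (9). Since $\delta$ is arbitrary, (8) gives

$$\omega(y_1^k)\le\omega(y_1^K)+o(1)\ \text{ throughout the stage},\qquad \omega(y_1^k)=o(1)\ \text{ at its end}. \tag{10}$$

**Preservation of the invariant.** By (9) and $t_k\le1+\mu$, for small $\mu$ every new iterate satisfies

$$\varphi(w^j)\ge\langle e,x^j\rangle\ge\beta-o(1)>\varphi(0). \tag{11}$$

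The form of the subgradients gives (H2) for the new $\ell_k$. It also gives $v^k\ne0$, so the values $F_k$ decrease strictly. The inequalities $\ell_k(w^j)\le F_j$ involving a new index fall into three cases.

- If $k>K$ and $j\ge K$, then $\ell_k(w^j)\le\varphi_k(w^j)\le F_j$ by Proposition 3.4(a).
- If $k>K$ and $j<K$, then $\ell_k(w^j)\le F_K+\mu\Lambda\|w^j-w^K\|$. This is at most $F_j$ for small $\mu$, because $F_j>F_K$.
- If $k\le K$ and $j>K$, we use $\ell_k\le F_K+(\varphi-c)/N$. For $\mu\le1/N$, it gives $\ell_k(w^j)\le F_K-D_j/N\le F_K-\mu D_j\le F_j$.

The majorants of $\ell_k$ in the first and third cases are strictly increasing functions of $\varphi$. So (11) also gives $\ell_k(0)<F_j$, for all old and new $k$ and every new $j$.

We take $\mu$ small enough for these inequalities and for $\mu\Lambda\le2^{-i}$. We also require the errors in (9) and (10) to be at most $2^{-i}$. If the stage ends, its last $x^k$ equals $p_i+o(1)$. We require this error to be at most $2^{-i}$, and small enough for (H3) to hold at the next stage, which (7) permits.

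**The limit function.** Whether or not all stages end, we obtain an infinite sequence with $\ell_k(0)\le F_\infty:=\lim F_j$ for every $k$. The Lipschitz convex function

$$f_0=\max\Big\{F_\infty,\ \sup_{k\ge0}\ell_k\Big\}$$

satisfies (2) and attains its minimum $F_\infty$ at $0$. By Proposition 3.4(c) and Definition 3.1, every stage ends. Hence $v^k\to0$ and $E_k\to0$. By (7) and (9), the cluster set of $\{x^k\}$ is $\mathcal C$. By (10), $y_1^k\to+\infty$.

It remains to remove any minimizers with $x\ne0$. For each $n\geq1$, only finitely many iterates satisfy $\|x^j\|>y_1^j/n$. Since $F_j>F_\infty$, there is $\sigma_n\in(0,1]$ with

$$\sigma_n\big(\|x^j\|-y_1^j/n\big)\le F_j-F_\infty\qquad\text{for all } j .$$

The function

$$f(w)=\max\Big\{f_0(w),\ F_\infty+\sup_n\sigma_n\big(\|x\|-y_1/n\big)\Big\}$$

is convex and Lipschitz, satisfies (2), and has $\min f=f(0)=F_\infty$. Each minimizer satisfies $\|x\|\le y_1/n$ for all $n$, and hence $x=0$. □

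## 4. Application to the generalized splitting scheme

Let $f,g$ be proper lsc convex functions, and consider

$$\min_{x,z}\ \{f(x)+g(z):Ax+Bz=0\}. \tag{P}$$

We now write $w=(x,z,u)$. The saddle points of (P) are the zeros of

$$L(w)=(\partial f(x)+A^tu)\times(\partial g(z)+B^tu)\times\{-Ax-Bz\}.$$

Fix $\gamma\in\mathbb R$, a symmetric positive definite $M$ and symmetric $V_1,V_2$. With additional terms $E_k^1,E_k^2$, the unrelaxed scheme GSS of [12] reads

$$\begin{aligned}
z^k&\in\operatorname{argmin}\Big\{g(z)+\tfrac12\|Ax^{k-1}+Bz+M^{-1}u^{k-1}\|_M^2+\tfrac12\|z-z^{k-1}\|^2_{V_2+E_k^2}\Big\},\\
h^k&=\gamma Ax^{k-1}+(1-\gamma)Bz^{k-1}+2\gamma Bz^k+M^{-1}u^{k-1},\\
x^k&\in\operatorname{argmin}\Big\{f(x)+\tfrac12\|Ax+h^k\|_M^2+\tfrac12\|x-x^{k-1}\|^2_{V_1+E_k^1}\Big\},\\
u^k&=u^{k-1}+M\big(\gamma Ax^{k-1}+(1-\gamma)Ax^k+Bz^k\big).
\end{aligned} \tag{12}$$

Its optimality conditions are (1) with $T=L$, $E_k=\operatorname{diag}(E_k^1,E_k^2,0)$ and

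$$\|w\|_P^2=\|x\|_{V_1}^2+\|z\|_{V_2}^2+2(\gamma-1)\langle Ax,MBz\rangle+\|\gamma MAx+u\|^2_{M^{-1}}. \tag{13}$$

This is the matrix (15) of [12], with its parameters $\alpha=\gamma-1$ and $\beta=-1$. As there, we assume that $P$ is positive semidefinite. Then so are $V_1$ and $V_2$.

**Theorem 4.1.** *Assume that (P) has a saddle point, and let $\{w^k\}$ satisfy (12) with $E_k\downarrow0$.*

(a) *The residual $Ax^k+Bz^k$ tends to zero, $f(x^k)+g(z^k)$ tends to the optimal value, and $u^k$ converges to a Lagrange multiplier.*

(b) *If the subproblems with $E_k=0$ are solvable for all data, then $(Ax^k,Bz^k,u^k)\to(Ax^*,Bz^*,u^*)$ for some saddle point $(x^*,z^*,u^*)$.*

(c) *If they are uniquely solvable for all data, then $w^k$ converges to a saddle point.*

**Proof.** Define the seminorm $\nu$ by

$$\nu(w)^2=\|x\|_{V_1}^2+\|z\|_{V_2}^2+\|Ax\|^2+\|Bz\|^2+\|u\|^2 .$$

Substitute $Bz=(Ax+Bz)-Ax$ in (13). The coefficient of $\|Ax\|_M^2$ becomes $\gamma^2-2\gamma+2\ge1$. By Young's inequality, there is a constant $C$ with

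$$\|w\|_P\le C\nu(w),\qquad \nu(w)^2\le C\big(\|w\|_P^2+\|Ax+Bz\|^2+|\langle Ax,u\rangle|\big). \tag{14}$$

The last component of $v^k$ is $-(Ax^k+Bz^k)$, so this residual tends to zero by Proposition 2.2.

Fix a saddle point $w^*$ and put $\nu_k=\nu(w^k-w^*)$. Monotonicity of $\partial f$ gives

$$\langle A(x^k-x^*),u^k-u^*\rangle\le\|d^k\|_k\,\|(x^k-x^*,0,0)\|_k\le o(1)(1+\nu_k),$$

where $o(1)$ now refers to $k\to\infty$. The last bound uses (14), Proposition 2.2 and the block diagonal form of $E_k$. The same upper bound holds for $\langle B(z^k-z^*),u^k-u^*\rangle$.

The sum of these two products is $\langle Ax^k+Bz^k,u^k-u^*\rangle$. Hence each has modulus at most $o(1)(1+\nu_k)$. By (14), $\{\nu_k\}$ is bounded, and so

$$\langle A(x^k-x^*),u^k-u^*\rangle\to0\quad\text{for every saddle point } w^* . \tag{15}$$

For all $(x,z)$, the subgradient inequalities give

$$f(x)+g(z)+\langle u^k,Ax+Bz\rangle\ge f(x^k)+g(z^k)+\langle v^k,(x,z,0)-w^k\rangle . \tag{16}$$

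The last term tends to zero. Let $p^*$ be the optimal value. Taking $(x,z)=(x^*,z^*)$ in (16), and using $f(x^k)+g(z^k)\ge p^*-\langle u^*,Ax^k+Bz^k\rangle$, we obtain $f(x^k)+g(z^k)\to p^*$. Passing to the limit in (16) then shows that $(x^*,z^*,\bar u)$ is a saddle point for every cluster point $\bar u$ of $\{u^k\}$.

Let $(a,\bar u)$ and $(a',\bar u')$ be cluster points of the bounded sequence $(Ax^k,u^k)$. Using (15) with $u^*=\bar u'$ and with $u^*=\bar u$ gives $\langle a-a',\bar u-\bar u'\rangle=0$. By Proposition 2.2, the sequence

$$\langle Pw^k,(0,0,\bar u-\bar u')\rangle=\langle\gamma Ax^k+M^{-1}u^k,\bar u-\bar u'\rangle$$

converges. Hence $\|\bar u-\bar u'\|_{M^{-1}}=0$, which proves (a).

In case (b), Corollary 2.4 gives a saddle point with $\|w^k-w^*\|_P\to0$. Then $\nu_k\to0$ by (14) and (15). Part (c) is the second assertion of Corollary 2.4. □

**Remark 4.2.** No vanishing rule removes the additional hypotheses in (b) and (c), even for proximal ADMM. Let $A$ be any $q\times n$ matrix of rank $q<n$, and take

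$$\gamma=1,\quad g=0,\quad B=-I,\quad M=I,\quad V_1=0,\quad V_2=E_k^2=0,\quad z^0=Ax^0,\quad u^0=0 .$$

Then (12) reduces to

$$u^k=0,\qquad z^k=Ax^{k-1},\qquad x^k=J^{\partial f}_{A^tA+E_k^1}(x^{k-1}).$$

Given a vanishing rule for $E_k^1$, Theorem 3.2 provides a problem satisfying the hypothesis of (b) on which $x^k$ does not converge. If $q\ge2$, Theorem 3.3 provides a problem with a saddle point on which $z^k$ accumulates on a whole unit circle, although every solution has $z=0$. Both objectives are finite everywhere. On both problems the scheme converges for every constant $E_k^1=\varepsilon I$ with $\varepsilon>0$, by [12, Proposition 3.5]. □

## 5. Proximal terms with a fixed center

In (1) the extra term is centered at the previous iterate. We now center it at the origin:

$$w^k=(T+P+\varepsilon_kI)^{-1}Pw^{k-1}. \tag{17}$$

For $P=I$ this is the prox-Tikhonov method of Lehdili and Moudafi [8]. Its convergence survives for singular $P$, with no assumption on $J_P^T$.

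**Proposition 5.1.** *Let $\varepsilon_k>0$ satisfy $\varepsilon_k\to0$ and $\varepsilon_{k+1}^{-1}-\varepsilon_k^{-1}\to0$, for example $\varepsilon_k=k^{-1/2}$. Then the sequence (17) converges to the element $w^*$ of least norm in $\operatorname{sol}(V)$.*

**Proof.** Since $Pd^k-\varepsilon_kw^k\in T(w^k)$, we have

$$\varepsilon_k\langle w^k,w^k-w^*\rangle\le\langle Sd^k,S(w^k-w^*)\rangle . \tag{18}$$

So either $\|w^k\|\le\|w^*\|$, or $\|S(w^k-w^*)\|\le\|S(w^{k-1}-w^*)\|$. Thus $\{Sw^k\}$ is bounded. With $\tau_k=\|Sd^k\|/\varepsilon_k$, inequality (18) gives a constant $C$ such that

$$\|w^k\|^2\le\|w^*\|^2+C\tau_k . \tag{19}$$

Monotonicity between $w^k$ and $w^{k+1}$, followed by Young's inequality, gives

$$\|Sd^{k+1}\|^2+\varepsilon_{k+1}\|d^{k+1}\|^2\le\|Sd^k\|^2+\frac{(\varepsilon_k-\varepsilon_{k+1})^2}{\varepsilon_{k+1}}\|w^k\|^2 .$$

By assumption, $\varepsilon_k/\varepsilon_{k+1}=1+o(\varepsilon_{k+1})$. Divide by $\varepsilon_{k+1}^2$, use (19), and put $c=\|S\|^{-2}$. We obtain

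$$(1+c\varepsilon_{k+1})\tau_{k+1}^2\le\tau_k^2+o(\varepsilon_{k+1})(1+\tau_k^2).$$

Hence $\tau_{k+1}^2\le(1-c\varepsilon_{k+1}/2)\tau_k^2+o(\varepsilon_{k+1})$ for large $k$. Since $\varepsilon_k^{-1}=o(k)$, we have $\sum\varepsilon_k=\infty$, and therefore $\tau_k\to0$.

By (19), $\limsup\|w^k\|\le\|w^*\|$. Also $Pd^k-\varepsilon_kw^k\to0$, so every cluster point is a solution. It must then equal $w^*$. □

**Remark 5.2.** The iteration (17) is still a splitting method for (P). Take $T=L$ and the matrix (15) of [12] with $\alpha=0$ and $\beta=-\gamma$. The second and third block rows of $L+P+\varepsilon_kI$ do not involve $x$. One solves first for $z$ and the multiplier, and then for $x$. □

## 6. Conclusions

For a nonzero singular $P$, no deterministic rule based on past iterates and objective values can both remove the extra proximal term and guarantee convergence on all solvable convex problems. For GSS with nonincreasing vanishing terms and a saddle point, the multipliers always converge. The constraint images converge when the limiting subproblems are solvable, and the whole sequence converges when they are uniquely solvable. Neither hypothesis can be dropped. A slowly vanishing term with a fixed center needs neither.

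Our counterexamples do not cover relaxed iterations, randomized rules, or rules that evaluate the objective at additional trial points. They are also built from infinitely many pieces, and we do not know whether the nonconvergence in Theorem 3.3 can occur for a semialgebraic function.

## References

[1] S. Banert, R. I. Boţ, E. R. Csetnek: *Fixing and extending some recent results on the ADMM algorithm*, Numer. Algorithms 86 (2021) 1303–1325.

[2] J. Bolte, E. Pauwels: *Curiosities and counterexamples in smooth convex optimization*, Math. Programming 195 (2022) 553–603.

[3] K. Bredies, E. Chenchene, D. A. Lorenz, E. Naldi: *Degenerate preconditioned proximal point algorithms*, SIAM J. Optimization 32 (2022) 2376–2401.

[4] L. Chen, D. Sun, K.-C. Toh: *A note on the convergence of ADMM for linearly constrained convex optimization problems*, Comput. Optim. Appl. 66 (2017) 327–343.

[5] P. L. Combettes, B. C. Vũ: *Variable metric quasi-Fejér monotonicity*, Nonlinear Analysis 78 (2013) 17–31.

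[6] J. C. Gilbert, C. C. Gonzaga, E. Karas: *Examples of ill-behaved central paths in convex optimization*, Math. Programming 103 (2005) 63–94.

[7] M. L. N. Gonçalves, M. Marques Alves, J. G. Melo: *Pointwise and ergodic convergence rates of a variable metric proximal ADMM*, arXiv:1702.06626 (2017).

[8] N. Lehdili, A. Moudafi: *Combining the proximal algorithm and Tikhonov regularization*, Optimization 37 (1996) 239–252.

[9] D. A. Lorenz, J. Marquardt, E. Naldi: *The degenerate variable metric proximal point algorithm and adaptive stepsizes for primal-dual Douglas-Rachford*, arXiv:2302.13128 (2023).

[10] A. S. Nemirovsky, D. B. Yudin: *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

[11] Z. Opial: *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. 73 (1967) 591–597.

[12] E. Oré-Albornoz, P. Mahey, E. Ocaña-Anaya: *A unified splitting algorithm for composite monotone inclusions*, J. Convex Analysis 27 (2020) 893–922.

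[13] L. A. Parente, P. A. Lotito, M. V. Solodov: *A class of inexact variable metric proximal point algorithms*, SIAM J. Optimization 19 (2008) 240–260.

[14] R. T. Rockafellar, R. J.-B. Wets: *Variational Analysis*, Springer, Berlin (1998).

[15] F. Xue, H. Zhang: *On degenerate preconditioned proximal point methods under restricted monotonicity*, arXiv:2401.08431 (2024).
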